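# Vertices, Not Edges, Are the Sample Size for Learning Memory in ddCRP Multigraphs on a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigraph models built on the distance-dependent Chinese restaurant process (ddCRP) encode their dynamics in a decay function that is fitted to data. We determine how much information a network carries about this function. On a fixed time horizon, with Lipschitz decay functions and a concentration parameter that are bounded away from zero, the Kullback–Leibler divergence between two ddCRP multigraphs is at most a constant times the expected number $V$ of vertices. This holds for any number of edges and any arrival times.

The bound is sharp when edges are evenly spaced, the base measure is diffuse, and the concentration parameter is sublinear in the number of edges. In that setting we find the limiting divergence and prove a Bernstein–von Mises theorem at rate $V^{-1/2}$ for smooth identifiable families. We also show that the shape of a $\beta$-smooth decay function, $\beta\ge1$, has minimax rate $V^{-\beta/(2\beta+1)}$ away from the longest lags. For fixed concentration, $V$ is only logarithmic in the number of edges.

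On a fixed horizon and for the same decay functions, the hierarchical Dynamic Nonparametric Network Distribution with $E$ edges, fixed hyperparameters and discount $\sigma\in(0,1)$ is within $O((\log E)^{1+\sigma})$ nats of an edge-exchangeable model. For the non-hierarchical model with exponential decay and evenly spaced edges we also treat long horizons. When the concentration lies between one and the number of edges per decay length, the Fisher information is linear in the horizon and logarithmic in the arrival rate.

## 1 Introduction

An interaction network, such as an email archive, is a list of time-stamped edges. Edge-exchangeable models [4, 5, 20] can describe large networks of this kind, but they ignore the time stamps. Ghalebi, Mahyar, Grosu, Taylor and Williamson [7] restored them by drawing endpoints from a ddCRP [3], in which an earlier endpoint is copied with a weight given by a decay function $f$ of its age. They gave conditions for sparsity and built a hierarchical version, the Dynamic Nonparametric Network Distribution (DNND). They inferred the time scale of $f$ from data and reported better held-out likelihood than an exchangeable baseline.

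All the dynamics of these models are carried by $f$. How well can $f$ be learned from one network, and how much predictive power does it add? One might expect both answers to depend on the number of edges, since every edge contributes to the likelihood. We show that on a fixed horizon they depend on the number of vertices.

The intuition is short. The fluctuations in the activity of a vertex of degree $k$ have relative size $k^{-1/2}$. Changing $f$ only reweights these fluctuations, so it changes the predictive probability of that vertex by a relative amount $k^{-1/2}$. Over $k$ appearances, such a change yields information of order one. A hub is therefore worth about as much as a vertex of moderate degree.

**Contributions:** The first three results concern a fixed horizon and Lipschitz decay functions bounded away from zero.

1. We bound the divergence between two ddCRP multigraphs by the number of vertices, for arbitrary arrival times and base measures (Theorem 1).
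2. For evenly spaced edges, a diffuse base measure and sublinear concentration, we find the exact information per vertex, the limiting posterior, and the nonparametric minimax rate (Theorems 2 and 3).
3. We show that the total expected log-likelihood advantage of DNND over an edge-exchangeable model is at most polylogarithmic in the number of edges (Theorem 4).
4. For exponential decay, evenly spaced edges and a range of concentrations, we find the order of the Fisher information uniformly in the horizon and the arrival rate (Theorem 5).

## 2 Background and related work

### 2.1 Graph sparsity

A sequence of multigraphs with $E$ edges and $V$ vertices is called sparse if $E=o(V^2)$ [4, 7]. Our results give this definition a statistical meaning. In the setting of Theorem 2, a multigraph is sparse exactly when its decay parameters can be estimated with error $o(E^{-1/4})$.

### 2.2 Distance-dependent Chinese restaurant process

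Fix times $t_1\le\dots\le t_n$, a concentration parameter $\tau>0$, and a probability measure $H$ on a standard Borel space of vertices. The sequential ddCRP draws $x_i$, given $x_1,\dots,x_{i-1}$, from

$$
p_i^f=\frac{\tau H+\sum_{j<i}f(t_i-t_j)\,\delta_{x_j}}{\tau+F_i},\qquad F_i=\sum_{j<i}f(t_i-t_j). \tag{1}
$$

With $n=2E$ and $t_{2k-1}=t_{2k}$, the pairs $(x_{2k-1},x_{2k})$ are the edges of the basic multigraph of [7]. As in the proof of Theorem 1 there, the recipient is drawn after the sender and may copy it. A constant $f$ gives the exchangeable Chinese restaurant process (CRP). An exponential $f$ gives the time-sensitive process of [22].

We write $P_f$ for the law of $(x_1,\dots,x_n)$, $K_l$ for the number of distinct values among $x_1,\dots,x_l$, and $V=\mathbb E_fK_n$. Arrival times are treated as given. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

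### 2.3 Inference for random partitions and memory kernels

The closest earlier results concern exchangeable partitions. The concentration of a CRP is learned at a logarithmic rate [13], and the discount of a Pitman–Yor partition is learned at a rate set by the number of blocks [6, 12]. Concentration parameters that grow with the sample size are studied in [1]. In these models the block sizes are sufficient statistics. In a ddCRP the likelihood depends on the entire order of appearances, so that reduction is unavailable. We know of no earlier estimation theory for its decay function.

Equation (1) is an infinite-alphabet relative of the mixture transition distribution model [16], whose lag structure over finite alphabets is studied in [14]. Tizzani [17] discusses the identifiability of memory in a different, self-exciting network model. Our fixed-horizon regime is the analogue of fixed-domain asymptotics in spatial statistics [21].

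Our proofs borrow three ideas. Expanding a copying process in its martingale innovations follows Hammond and Sheffield [9]. The analysis of maximum likelihood over a net follows [2, 19]. The lineage count used for Theorem 5 is a coalescent argument in the style of [10].

## 3 Learning the memory of an edge sequence distribution

Rescale the horizon to $[0,1]$ and fix $B\ge2$. Let $\mathcal D_B$ be the set of non-increasing functions $[0,1]\to[1/B,B]$ with Lipschitz constant at most $B$. Any given exponential or logistic decay lies in $\mathcal D_B$ for some $B$. Put $\|h\|_{L}=\sup|h|+\operatorname{Lip}(h)$.

**Assumption 1.** The times lie in $[0,1]$, $\tau\ge1/B$, and all decay functions belong to $\mathcal D_B$.

**Theorem 1.** *Under Assumption 1, for all $n$, all arrival times and all $H$,*

$$
\mathrm{KL}(P_f\,\|\,P_g)\le C\,\|f-g\|_L^2\,V,
$$

*where $C$ depends only on $B$.*

All proofs are in Appendix A. For fixed $\tau$ we have $V=O(\log n)$. Taking $g$ constant then shows that the whole ddCRP sequence is within $O(\log n)$ nats of an exchangeable one.

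We next show that $V$ is the correct order.

**Assumption 2.** $H$ is diffuse, $|t_i-i/n|\le 2/n$ for all $i$, and $\tau=\tau_n$ satisfies $\tau/n\to0$ as $n\to\infty$.

Then $V\sim(\tau/f(0))\log(n/\tau)$ and $K_n/V\to1$ in probability. This covers dense multigraphs, with $\tau$ fixed, and sparse ones, such as $\tau=n^{2/3}$. Multiplying $f$ by a constant is equivalent to dividing $\tau$ by it. We leave $f(0)$ unknown, so the concentration need only be known up to a bounded factor.

For $0\le s\le t$ and $0<t\le 1$, let $w_f(t,s)=f(t-s)/\int_0^tf$. Given a continuous kernel $q$, define $b$ by a Volterra equation and set

$$
b(t,s)=q(t,s)+\int_s^tb(t,r)\,w_f(r,s)\,dr,\qquad \|q\|_f^2=\int_0^1\!\!\int_0^tb(t,s)^2\,ds\,dt. \tag{2}
$$

The equation has a unique continuous solution on $0<s\le t\le1$. If $\|q\|_f=0$, then $b=0$ and hence $q=0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

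*(a) If $f(0)=g(0)$, then $\mathrm{KL}(P_f\|P_g)/V\to\frac12\|w_f-w_g\|_f^2$. The limit is finite, and it is positive unless $f=g$.*

*(b) Let $\Theta$ be a closed Euclidean ball, let $(\theta,d)\mapsto f_\theta(d)$ be infinitely differentiable, and let $\theta\mapsto f_\theta$ be injective. Suppose the data come from $f=f_{\theta_0}$, where $\theta_0$ is an interior point at which the functions $\partial f_\theta/\partial\theta_j$ are linearly independent. Define the positive definite matrix $I$ by*

$$
v^\top Iv=\big(v\cdot\nabla_\theta\log f_\theta(0)\big)^2+\big\|v\cdot\nabla_\theta w_{f_\theta}\big\|_f^2\qquad\text{at }\theta=\theta_0 .
$$

*Then the model is locally asymptotically normal with rate $V^{-1/2}$ and information $I$. Any maximum likelihood estimator satisfies $\sqrt V(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I^{-1})$. If the prior has a continuous density that is positive at $\theta_0$, the total variation distance between the posterior and $\mathcal N(\hat\theta,(VI)^{-1})$ tends to zero in probability.*

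**Remark.** Let $f_\theta(d)=e^{-\theta d}$ with $\theta>0$. Then $w_{f_\theta}(t,s)=a(s)\exp(-\int_s^ta)$, where $a(s)=\theta/(1-e^{-\theta s})$. Substitution shows that $b(t,s)=\partial_\theta a(s)\exp(-\int_s^ta)$ solves (2) with $q=\partial_\theta w_{f_\theta}$. The information per vertex is therefore

$$
I=\int_0^1\!\!\int_0^t\Big(\partial_\theta a(s)\,\frac{e^{\theta s}-1}{e^{\theta t}-1}\Big)^2ds\,dt .
$$

The same sample size governs nonparametric estimation. For $\beta\ge1$, let $\mathcal D_B^\beta$ consist of those $f\in\mathcal D_B$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, the last of them being Hölder of order $\beta-\lceil\beta\rceil+1$ with constant $B$. Fix $\delta\in(0,1/2]$. The *shape* of $f$ is $f^\circ=f/\int_0^{1-\delta}f$, and $\|\cdot\|_2$ denotes the norm of $L^2[0,1-\delta]$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\beta\geq 1$, and put $\varepsilon_n=(\tau\log(n/\tau))^{-\beta/(2\beta+1)}\asymp V^{-\beta/(2\beta+1)}$. There is an estimator $\hat f$ such that*

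$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal D^\beta_B}P_f\big(\|\hat f-f^\circ\|_2>M\varepsilon_n\big)=0 .
$$

*Conversely, for some $c>0$,*

$$
\liminf_{n\to\infty}\,\inf_{\hat f}\sup_{f\in\mathcal D^\beta_B}P_f\big(\|\hat f-f^\circ\|_2>c\,\varepsilon_n\big)\ge\tfrac12 .
$$

## 4 Structured multigraphs with temporal dynamics

DNND [7] assigns edges to clusters by a ddCRP with concentration $\alpha$ and decay $f_1$. Independently, it draws $H$ from a Pitman–Yor process with concentration $\gamma>0$, discount $\sigma$ and a diffuse base. Within each cluster, the senders and the recipients follow two independent copies of (1) with decay $f_2$. Let $P_{f_1,f_2}$ be the law of the observed edges.

The arrival times within a cluster are irregular, and the base measure is atomic. Theorem 1 allows both.

**Theorem 4.** *Let $\sigma\in(0,1)$ and $f_1,f_2,g_1,g_2\in\mathcal D_B$. For $E\ge3$ edges with arbitrary arrival times in $[0,1]$,*

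$$
\mathrm{KL}(P_{f_1,f_2}\|P_{g_1,g_2})\le C\|f_1-g_1\|_L^2\log E+C\|f_2-g_2\|_L^2(\log E)^{1+\sigma},
$$

*where $C$ depends only on $B,\alpha,\tau,\gamma,\sigma$.*

The choice $g_1=g_2=1$ is edge-exchangeable. By the chain rule for divergence, the bound also covers the conditional law of any fixed set of held-out edges given the others. On data generated by DNND itself, its expected held-out log-likelihood advantage over this exchangeable model is thus $O((\log E)^{1+\sigma})$ in total.

The theorem also limits inference. By Pinsker's inequality, a change of size $c(\log E)^{-1/2}$ in $f_1$, or $c(\log E)^{-(1+\sigma)/2}$ in $f_2$, leaves every test with error probabilities summing to at least $1/2$.

## 5 Long horizons

The constants above depend on $B$, which grows with the ratio of the horizon to the memory length. For exponential decay we can determine the dependence on this ratio.

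**Theorem 5.** *In (1), let $H$ be diffuse, let $t_{2k-1}=t_{2k}=k$ for $k\le E$, and let $f(d)=e^{-d/N}$. If $1\le\tau\le N$ and $E\ge2N$, the Fisher information for $\log N$ satisfies*

$$
\mathcal I\asymp\frac EN\;\tau\log\Big(1+\frac N\tau\Big),
$$

*with absolute constants.*

With $m$ edges per unit time, decay length $\lambda$ and horizon $T$, this reads $\mathcal I\asymp(T/\lambda)\,\tau\log(1+m\lambda/\tau)$. It includes the bounded-rate regime considered in [7], where $T\to\infty$ and the information is linear in $E$.

## 6 Discussion

In the settings above, observing a ddCRP multigraph more densely reveals little about its memory. Information comes from more vertices or from a longer horizon.

Several cases remain open. Assumption 1 excludes windows shorter than the horizon. For DNND we prove only an upper bound on the information. For long horizons we treat only exponential decay. Finally, our results concern data generated by the model. A held-out gain that grows in proportion to the number of edges on a fixed horizon would indicate stronger dynamics than the models of Theorem 4 can generate.

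## Broader impacts

Fitted decay lengths may be read as measurements of how quickly people forget. Our results caution against inferring their precision from the number of recorded interactions.

# Supplementary material

## A Proofs

Assumption 1 is in force until Section A.7. Expectations are under $P_f$, and $\mathbb E_{l-1}$ denotes conditioning on $x_1,\dots,x_{l-1}$. Constants $c,C>0$ depend only on $B$ and on quantities fixed in the relevant statement.

### A.1 Contrasts and innovations

Put $a_0=\tau$ and $X_0=H$, and put $a_j=1$ and $X_j=\delta_{x_j}$ for $j\ge1$. Let

$$
A_k=\tau+k,\qquad \mu_k=\sum_{j=0}^ka_jX_j .
$$

Note that $A_{l-1}\ge l/B$ and $A_l\le(1+B)A_{l-1}$.

For a deterministic vector $\psi=(\psi_0,\dots,\psi_k)$, let $\bar\psi_l=A_l^{-1}\sum_{j\le l}a_j\psi_j$. Call $\psi$ a *contrast of length $k$* if $\bar\psi_k=0$. Define

$$
S(\psi)=\sum_{j=0}^ka_j\psi_jX_j,\qquad \Phi(\psi)=\int\Big(\frac{dS(\psi)}{d\mu_k}\Big)^2d\mu_k .
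$$

The density here is a weighted average of the $\psi_j$ at each vertex. We always take versions of densities that are constant on the set of unseen vertices.

Let $y_0=0$ and $y_j=1+t_j$ for $j\ge 1$. Write $[\psi]$ for the least $L$ such that $|\psi_j-\psi_l|\le L|y_j-y_l|$ for all $j,l$. A contrast satisfies $\|\psi\|_\infty\le2[\psi]$.

Define $\phi^{f,i}_0=A_{i-1}/(\tau+F_i)$, and $\phi^{f,i}_j=\phi_0^{f,i}f(t_i-t_j)$ for $1\le j<i$. Then

$$
p_i^f=S(\phi^{f,i})/A_{i-1}=\rho_i^f\,\mu_{i-1}/A_{i-1},\qquad B^{-2}\le\rho_i^f\le B^2 .
$$

We omit the superscript $f$ for the true decay function. Both $\phi^{f,i}-1$ and $\phi^{f,i}-\phi^{g,i}$ are contrasts of length $i-1$. Since $|\phi_0^{f,i}-\phi_0^{g,i}|\le B^2\sup_{[0,t_i]}|f-g|$, we have

$$
[\phi^{f,i}]\le C,\qquad[\phi^{f,i}-\phi^{g,i}]\le C\|f-g\|_L,\qquad\|\phi^{f,i}-\phi^{g,i}\|_\infty\le C\sup_{[0,t_i]}|f-g| . \tag{3}
$$

The densities $\rho_i^f$ and $\rho_i^g$ are bounded above and below, so

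$$
\mathrm{KL}(p_i^f\|p_i^g)\asymp1-\int\sqrt{dp_i^f\,dp_i^g}\asymp\frac{\Phi(\phi^{f,i}-\phi^{g,i})}{A_{i-1}} . \tag{4}
$$

Finally, let $\kappa_l=y_l-\bar y_l\in[0,2]$. As $y$ is non-decreasing, $|\psi_l-\bar\psi_l|\le[\psi]\kappa_l$. Also $\kappa_l/A_{l-1}=\bar y_l-\bar y_{l-1}$, so $\sum_l\kappa_l/A_{l-1}\le2$ for any arrival times.

**Lemma 1.** *Given a contrast $\psi$ of length $k$, define $b_k,\dots,b_1$ by*

$$
b_l=\psi_l+\sum_{r=l+1}^k\frac{b_r\phi^r_l}{A_{r-1}}, \tag{5}
$$

*and put $Z_l=\sum_{r>l}|b_r|/A_{r-1}$. Then*

$$
S(\psi)=\sum_{l=1}^kb_l(X_l-p_l),\qquad \sum_{r=1}^k\frac{b_r\phi^r_0}{A_{r-1}}=-\psi_0 .
$$

*Moreover:*

*(a) $Z_0\le C[\psi]$ and $|b_l|\le C[\psi]\kappa_l$.*

*(b) $|b_l|+Z_l\le C\|\psi\|_\infty\,(1+\log(A_k/A_l))$.*

*(c) $\sum_{l>k_0}\psi_l^2\le C(A_k/A_{k_0})^2\sum_{l>k_0}b_l^2$ for $0\le k_0<k$.*

*Proof.* Expand $\sum b_l(X_l-p_l)$ formally in $X_0,\dots,X_k$. By (5), the coefficient of $X_l$ is $\psi_l$ for $l\ge1$. The coefficients of each $X_l-p_l$ sum to zero, so the coefficient of $X_0$ is $\tau\psi_0$. This gives both identities.

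Summing the coefficients of $X_0,\dots,X_l$ gives $\bar\psi_l=-\sum_{r>l}b_r\bar\phi^r_l/A_{r-1}$. Put $\psi'_l=\psi_l-\bar\psi_l$. Then (5) and (3) yield

$$
|b_l-\psi'_l|=\Big|\sum_{r>l}b_r\frac{\phi_l^r-\bar\phi_l^r}{A_{r-1}}\Big|\le C\kappa_lZ_l . \tag{6}
$$

Hence $Z_{l-1}\le(1+C\kappa_l/A_{l-1})Z_l+|\psi'_l|/A_{l-1}$. Since $\sum\kappa_l/A_{l-1}\le2$, iteration gives $Z_l\le C\sum_{r>l}|\psi'_r|/A_{r-1}$. Now (a) follows from $|\psi'_r|\le[\psi]\kappa_r$, and (b) from $|\psi'_r|\le2\|\psi\|_\infty$.

For (c), Cauchy–Schwarz gives $Z_l^2\le A_kA_{k_0}^{-2}\sum_{r>k_0}b_r^2$ when $l>k_0$. By (6), the sum $\sum_{l>k_0}(\psi'_l)^2$ therefore obeys the claimed bound. The sums of squares $T_l=\sum_{j\le l}a_j(\psi_j-\bar\psi_l)^2$ satisfy $T_l-T_{l-1}=(A_l/A_{l-1})(\psi'_l)^2$. Since $\bar\psi_k=0$ and $T_{k_0}\le\sum_{j\le k_0}a_j\psi_j^2$,

$$
\sum_{l>k_0}\psi_l^2\le T_k-T_{k_0}\le(1+B)\sum_{l>k_0}(\psi'_l)^2 .\qquad\square
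$$

### A.2 A one-step identity

Fix a contrast $\psi$ of length $k$. Let $\zeta_l$ be the density of $\sum_{r\le l}b_r(X_r-p_r)$ with respect to $\mu_l$, and let $\Phi_l=\int\zeta_l^2\,d\mu_l$. Thus $\Phi_0=0$ and $\Phi_k=\Phi(\psi)$.

At step $l$, abbreviate $A=A_{l-1}$, $\mu=\mu_{l-1}$, $\zeta=\zeta_{l-1}$, $p=p_l$, $\rho=\rho_l$ and $b=b_l$. Write $p(h)=\int h\,dp$, and put

$$
u=\zeta-b\rho/A,\qquad\omega(x)=\frac1{1+\mu(\{x\})} .
$$

Then $\zeta_l=u$ away from $x_l$, and $\zeta_l=u+\omega(b-u)$ at $x_l$. Consequently

$$
\Phi_l=\int u^2d\mu+J(x_l),\qquad J=2bu-u^2+\omega(b-u)^2 . \tag{7}
$$

We have $\int u^2d\mu=\Phi_{l-1}-2b\,p(\zeta)+b^2p(\rho)/A$. The terms linear in $\zeta$ cancel in expectation, leaving

$$
\mathbb E_{l-1}\Phi_l-\Phi_{l-1}=-p(u^2)+p\big(\omega(b-u)^2\big)-b^2p(\rho)/A . \tag{8}
$$

The factor $\omega$ cancels the degree of each seen vertex. This is how the number of vertices enters.

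By induction, $|\zeta_l|$ and $|u|$ are at most $\max_r|b_r|+B^2Z_0\le C[\psi]$. On unseen vertices, $u=-\sum_{r\le l}b_r\phi_0^r/A_{r-1}$, so Lemma 1 gives $|u|\le|\psi_0|+B^2Z_l$ there.

Let $\pi_l$ be the probability that $x_l$ is a new vertex. Then $\sum\pi_l=V$ and $\pi_l\le B\tau/A_{l-1}$.

Under Assumption 2, the new-vertex indicators are independent, with $\pi_l=\tau/(\tau+F_l)$. As $F_l=(l-1)(f(0)+O(l/n))$, we get $\pi_l=\tau/(\tau+(l-1)f(0))+O(\tau/n)$. Uniformly in $f$, it follows that

$$
V=\frac{\tau}{f(0)}\log\frac n\tau+O(\tau),\qquad\operatorname{Var}K_l\le V,\qquad0\le V-\mathbb EK_l\le C\tau\log\frac{A_n}{A_l} . \tag{9}
$$

In particular $V/\tau\to\infty$. Whenever we use Assumption 2, we take $n$ large.

**Lemma 2.** *Let $\psi^i$ be a contrast of length $i-1$ for each $i\le n$. With $C$ depending only on $B$:*

*(a) If $[\psi]\le L$, then $\mathbb E\Phi_l\le CL^2V$ for all $l\le k$.*

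*(b) If $[\psi^i]\le L$ for all $i$, then $\sum_i\mathbb E\Phi(\psi^i)/A_{i-1}\le CL^2V$.*

*(c) Under Assumption 2, if $\|\psi^i\|_\infty\le Lt_i^{1/4}$ for all $i$, then $\sum_{i\le\delta n}\mathbb E\Phi(\psi^i)/A_{i-1}\le CL^2V\sqrt\delta$ for all $\delta\in(0,1]$.*

*Proof.* On seen vertices $\omega\le1/2$, so $\omega(b-u)^2\le\frac34u^2+3\omega b^2$. The $p$-integral of $\omega$ over these vertices is at most $B^2K_{l-1}/A$. On unseen vertices we use $\omega(b-u)^2\le2b^2+2u^2$. Also

$$
p(u^2)\ge\frac{\Phi_{l-1}}{2B^2A}-\frac{Cb^2}{A^2} .
$$

With $c=1/(8B^2)$, equation (8) therefore gives

$$
\mathbb E\Phi_l\le\Big(1-\frac c{A_{l-1}}\Big)\mathbb E\Phi_{l-1}+CG_l,\qquad G_l=\frac{Vb_l^2}{A_{l-1}}+\pi_l\,(b_l^2+\psi_0^2+Z_l^2).
$$

Iterating,

$$
\mathbb E\Phi_l\le C\sum_{r\le l}(A_r/A_l)^c\,G_r . \tag{10}
$$

If $[\psi]\le L$, Lemma 1(a) gives $G_r\le CL^2(V\kappa_r/A_{r-1}+\pi_r)$. This bound does not depend on the contrast, and its sum over $r$ is at most $CL^2V$. That proves (a). Part (b) follows on exchanging sums, since $\sum_{l\ge r}A_r^cA_l^{-1-c}\le C$.

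Inserting Lemma 1(b) into (10) instead gives

$$
\mathbb E\Phi(\psi)\le C\|\psi\|_\infty^2(V+\tau)\sum_{r\le k}\frac{(A_r/A_k)^{c/2}}{A_{r-1}}\le C\|\psi\|_\infty^2(V+\tau).
$$

Part (c) follows from $\tau\le V$, $t_i\le3i/n$ and $A_{i-1}\ge i/B$. $\square$

### A.3 The information bound

**Theorem 1, restated.** $\mathrm{KL}(P_f\|P_g)\le C\|f-g\|_L^2V$.

*Proof.* By the chain rule, the divergence equals $\sum_i\mathbb E\,\mathrm{KL}(p_i^f\|p_i^g)$. Apply (4), then (3) and Lemma 2(b). $\square$

### A.4 Concentration

**Lemma 3.** *Let Assumption 2 hold, and let $\psi$ be a contrast of length $k$ with $[\psi]\le L$. Then $\mathbb E\int\zeta_l^4\,d\mu_l\le C\tau$ for all $l\le k$. If $k\ge\delta n$, then*

$$
\mathbb E\Big|\Phi(\psi)-\frac V{A_{k-1}}\sum_{l\le k}b_l^2\Big|\le C\sqrt{\tau V}=o(V).
$$

*Here $C$ may depend on $L$ and $\delta$.*

*Proof.* Recall that $b$, $u$ and $\zeta$ are bounded.

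*Vertices of small degree.* Let $W_l$ be the sum of $1/\mu_l(\{x\})$ over the vertices seen by step $l$. Then

$$
\mathbb E_{l-1}W_l\le W_{l-1}+\frac{B\tau}A-\frac{W_{l-1}}{2B^2A},
$$

so $\mathbb EW_l\le2B^3\tau$ by induction. Both $\int\omega^2d\mu$ and $|\int\omega\,d\mu-K_{l-1}|$ are at most $\tau+W_{l-1}$. Hence both have mean $O(\tau)$.

*Fourth moments.* Let $Q_l=\int\zeta_l^4d\mu_l$. By convexity, $\int u^4d\mu\le Q_{l-1}-4b\,p(u^3)$. The arrival of $x_l$ adds the value at $x_l$ of

$$
\omega^{-1}\big(u+\omega(b-u)\big)^4-(\omega^{-1}-1)u^4\le4bu^3-3u^4+C\omega u^2+C\omega^2\le4bu^3-2u^4+C\omega^2 .
$$

Since $\zeta^4\le8u^4+C/A^4$, we obtain $\mathbb EQ_l\le(1-c/A)\mathbb EQ_{l-1}+C\tau/A$. Thus $\mathbb EQ_l\le C\tau$.

*The drift.* The function $\rho-1$ is the density associated with the contrast $\phi^l-1$. By Lemma 2(a), $\mathbb E\int(\rho-1)^2d\mu\le CV$. Cauchy–Schwarz now shows that each of

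$$
\int\zeta^2|\rho-1|\,d\mu,\qquad\int\omega|\rho-1|\,d\mu,\qquad\int\omega|\zeta|\,d\mu
$$

has mean $O(\sqrt{\tau V})$. As $|u-\zeta|\le C/A$, equation (8) becomes

$$
A_{l-1}(\Phi_l-\Phi_{l-1})=b_l^2K_{l-1}-\Phi_{l-1}+R_l+A_{l-1}D_l .
$$

Here $\mathbb E|R_l|\le C\sqrt{\tau V}$, and $D_l=J(x_l)-p(J)$ is a martingale difference. Summing over $l$ gives

$$
A_{k-1}\Phi_k=\sum_{l\le k}b_l^2K_{l-1}+\sum_{l\le k}R_l+\sum_{l\le k}A_{l-1}D_l .
$$

We have $\mathbb ED_l^2\le C\,\mathbb E\,p(u^2+\omega^2)\le CV/A_{l-1}$, so the last sum has $L^2$ norm $O(n\sqrt V)$. By (9), $\sum_l\mathbb E|K_{l-1}-V|\le Cn(\sqrt V+\tau)$. Dividing by $A_{k-1}\ge\delta n/B$ finishes the proof. $\square$

For $g\in\mathcal D_B$, put $\mathcal H(g)=\sum_i\Phi(\phi^{f,i}-\phi^{g,i})/A_{i-1}$.

**Lemma 4.** *Let Assumption 2 hold, and fix $\delta\in(0,1/2]$ and $\eta>0$. There is an event $\Omega$, not depending on $g$ or $\eta$, such that uniformly in $f,g\in\mathcal D_B$,*

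$$
P_f(\Omega^c)\le C/V,\qquad\mathbb E\big[e^{-\eta\mathcal H(g)}1_\Omega\big]\le C\exp\big(-cV\|f^\circ-g^\circ\|_2^2\big).
$$

*Proof.* Let $k_0=\lceil\delta n/2\rceil$ and $\Omega=\{K_{k_0}\ge V/2\}$. The first bound follows from (9) and Chebyshev's inequality.

Take $\psi=\phi^{f,i}-\phi^{g,i}$ with $i\ge(1-\delta/4)n$, and work on $\Omega$. For $k_0<l<i$ we have $A\asymp n$, $K_{l-1}\ge V/2\ge\tau$ and $p(\omega)\asymp K_{l-1}/n$. Use $(b-u)^2\ge b^2/2-u^2$ in (8), and $J^2\le C(u^2+\omega b^2)$ in (7). As $V$ is large, we get

$$
\mathbb E_{l-1}\Phi_l-\Phi_{l-1}\ge\frac{cb^2K_{l-1}-C\Phi_{l-1}}n,\qquad\operatorname{Var}_{l-1}\Phi_l\le\frac{C(b^2K_{l-1}+\Phi_{l-1})}n .
$$

The function $J$ is bounded, and $e^x\le1+x+x^2$ for $|x|\le1$. So there is $\eta_0>0$ such that, for all $0<\eta'\le\eta_0$,

$$
\mathbb E_{l-1}e^{-\eta'\Phi_l}\le\exp\big(-\eta'(1-C/n)\Phi_{l-1}-c\eta'Vb_l^2/n\big).
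$$

Iterate from $l=i-1$ down to $k_0+1$, using $(1-C/n)^n\ge c$ and $\Phi_{k_0}\ge0$. Together with Lemma 1(c), this gives

$$
\mathbb E\big[e^{-\eta'\Phi(\psi)}1_\Omega\big]\le\exp\Big(-c\eta'\,\frac Vn\sum_{l>k_0}\psi_l^2\Big).
$$

Here $\psi_l=\phi_0^{f,i}\,(f-\gamma_ig)(t_i-t_l)$ for some $\gamma_i\in[B^{-2},B^2]$, and the lags with $l>k_0$ span $[0,1-\delta]$. For every real $\gamma'$, with integrals over $[0,1-\delta]$,

$$
f^\circ-g^\circ=\frac{(f-\gamma'g)-g^\circ\int(f-\gamma'g)}{\int f},
$$

so $\|f^\circ-g^\circ\|_2\le C\|f-\gamma'g\|_2$. A Riemann sum therefore gives

$$
\frac1n\sum_{l>k_0}\psi_l^2\ge c\|f^\circ-g^\circ\|_2^2-\frac Cn .
$$

Since $V\le n$, the error term costs only a constant factor.

Finally, $\mathcal H(g)$ is at least a constant times the average of $\Phi(\phi^{f,i}-\phi^{g,i})$ over $i\ge(1-\delta/4)n$. Choose $\eta'$ small enough and apply Jensen's inequality to this average. $\square$

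### A.5 The exact information and the posterior

**Theorem 2, restated.** Under its hypotheses, the divergence per vertex converges to $\frac12\|w_f-w_g\|_f^2$, and the likelihood and posterior are asymptotically Gaussian with information $VI$.

*Proof.* **Step 1: a limit for arrays of contrasts.** Suppose that $[\psi^i]\le C$ and $\|\psi^i\|_\infty\le Ct_i$. Suppose also that $q$ is continuous for $t>0$ and that, for every $\delta>0$,

$$
\psi^i_j=t_i\,q(t_i,t_j)+o(1)\quad\text{uniformly over }i\ge\delta n,\ 1\le j<i .
$$

Let $r_i=dS(\psi^i)/d\mu_{i-1}$. We claim that, in $L^1$,

$$
\frac1V\sum_i\frac{\Phi(\psi^i)}{A_{i-1}}\to\|q\|_f^2<\infty,\qquad\frac1V\sum_i\frac1{A_{i-1}}\int r_i^2\big(|r_i|+|\rho_i-1|\big)\,d\mu_{i-1}\to0 . \tag{11}
$$

By Lemma 2(c), the indices $i\le\delta n$ contribute $O(\sqrt\delta)$ in mean to either expression. For each other index, the integral in the second expression has mean $O(\sqrt{\tau V})$, by Cauchy–Schwarz and Lemmas 2(a) and 3. This proves the second limit.

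For the first limit, let $b^i_l$ solve (5) for $\psi^i$, and let $b(t,s)$ solve (2). Fix $\delta'>0$. Uniformly over $r>l\ge\delta'n$,

$$
\phi^r_l/A_{r-1}=\big(w_f(t_r,t_l)+o(1)\big)/n .
$$

Comparing (5) with a Riemann sum for (2), the errors $e_l=b_l^i-t_ib(t_i,t_l)$ satisfy $|e_l|\le o(1)+C(\delta'n)^{-1}\sum_{r>l}|e_r|$. By Gronwall's inequality, they vanish uniformly over $i>l\ge\delta'n$.

All the $b_l^i$ are bounded, by Lemma 1(a), so $tb(t,s)$ is bounded too. Letting $\delta'\downarrow0$ gives

$$
\frac1n\sum_l(b_l^i)^2=t_i^2\int_0^{t_i}b(t_i,s)^2ds+o(1),
$$

uniformly over $i>\delta n$. By Lemma 3, these indices contribute $\int_\delta^1\int_0^tb^2\,ds\,dt$ in the limit. Lemma 2(b) bounds this integral uniformly in $\delta$. Letting $\delta\downarrow0$ proves (11).

**Step 2: part (a).** Take $\psi^i=\phi^{f,i}-\phi^{g,i}$ and $q=w_f-w_g$. Since $f(0)=g(0)$, (3) gives the bounds required in Step 1. Taylor's formula gives

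$$
A_{i-1}\mathrm{KL}(p_i^f\|p_i^g)=\tfrac12\Phi(\psi^i)+O\Big(\int r_i^2\big(|r_i|+|\rho_i-1|\big)\,d\mu_{i-1}\Big).
$$

Now apply (11). If $w_f=w_g$, then $g$ is proportional to $f$, and hence $g=f$.

**Step 3: the score.** Fix a vector $v$, and write $v\cdot\nabla_\theta f_\theta$ at $\theta_0$ as $af+h$, where $h(0)=0$. Thus $a=v\cdot\nabla_\theta\log f_\theta(0)$.

In the direction $f$, the score of $x_i$ is $\pi_i-1\{x_i\text{ is new}\}$. Its conditional variances sum to $\sum\pi_i(1-\pi_i)=V+O(\tau)$.

In the direction $h$, the score is $(r_i/\rho_i)(x_i)$, where $\psi^i$ is the derivative of $\phi^{f,i}$ in that direction. This array satisfies the hypotheses of Step 1 with $q=v\cdot\nabla_\theta w_{f_\theta}$, because rescaling $f$ does not change $w_f$. By (11), the conditional variances sum to $V\|q\|_f^2+o_P(V)$.

The conditional covariance of these two scores is minus the derivative of $\pi_i$ in the direction $h$. This is $O(\pi_it_i)$, and it sums to $O(\tau)$. The total conditional covariance matrix of the score is therefore $VI+o_P(V)$.

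If $v^\top Iv=0$, then $a=0$ and $q=0$. The latter makes $h$ proportional to $f$, so $h=0$. Linear independence then gives $v=0$. Thus $I$ is positive definite.

The martingale central limit theorem [8, Corollary 3.1] applies to arrays whose increments tend to zero uniformly and whose summed conditional covariances converge in probability to a constant. Our score increments are bounded and $V\to\infty$. Hence the total score divided by $\sqrt V$, which we call $\Delta_n$, converges in law to $\mathcal N(0,I)$.

**Step 4: uniform control.** Write the log-likelihood ratio against $\theta_0$ as $\ell(\theta)=\mathcal M(\theta)-\mathcal K(\theta)$. Here $\mathcal K(\theta)=\sum_i\mathrm{KL}(p_i^{\theta_0}\|p_i^\theta)$, and $\mathcal M(\theta)$ is a sum of martingale differences.

Let $\partial$ be any partial derivative in $\theta$ of positive order. Then $\partial\phi^{\theta,i}$ is a contrast with $[\partial\phi^{\theta,i}]\le C$, and its density is $\partial\rho_i^\theta$. Lemma 2(b) applies to these contrasts and to $\phi^{\theta,i}-\phi^{\theta_0,i}$.

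The derivative $\partial\log\rho_i^\theta$ equals $\partial\rho^\theta_i/\rho_i^\theta$ plus products of at least two derivatives of $\rho_i^\theta$, with bounded coefficients. Since $\int\partial\rho_i^\theta\,d\mu_{i-1}=0$,

$$
\int\frac{\partial\rho_i^\theta}{\rho_i^\theta}\,dp_i^{\theta_0}=\frac1{A_{i-1}}\int\partial\rho_i^\theta\;\frac{\rho_i^{\theta_0}-\rho_i^\theta}{\rho_i^\theta}\,d\mu_{i-1} .
$$

It follows that $\mathbb E(\partial\mathcal M(\theta))^2\le CV$ and $\mathbb E|\partial\mathcal K(\theta)|\le CV$, uniformly in $\theta$. The same bounds hold for $\mathcal M$ and $\mathcal K$ themselves.

By Sobolev's inequality, the supremum of a smooth function on $\Theta$ is bounded by a constant times the sum of the $L^1$ norms of its derivatives of orders $0,\dots,\dim\Theta+1$. Hence

$$
\|\mathcal M\|_{C^2}=O_P(\sqrt V),\qquad\|\mathcal K\|_{C^3}=O_P(V).
$$

At $\theta_0$, both $\mathcal K$ and its gradient vanish, and its Hessian is the matrix of Step 3. Uniformly for bounded $v$, we obtain

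$$
\ell(\theta_0+v/\sqrt V)=v\cdot\Delta_n-\tfrac12v^\top Iv+o_P(1). \tag{12}
$$

This is local asymptotic normality.

**Step 5: localization.** For each $\theta\ne\theta_0$, there is $c(\theta)>0$ such that $P(\mathcal K(\theta)\ge c(\theta)V)\to1$. There are two cases.

- If $f_\theta$ is not proportional to $f$, their shapes differ for some $\delta$. The claim follows from (4), Lemma 4 and Markov's inequality.
- If $f_\theta$ is a multiple of $f$ other than $f$, then $|\phi_0^{\theta,i}-\phi_0^{\theta_0,i}|$ is bounded below for $i\ge\tau+1$. The claim follows from (4), (9) and the bound $\Phi(\psi)\ge\tau\psi_0^2$.

Use Taylor's formula near $\theta_0$. Elsewhere, use the claim, the bound on $\|\mathcal K\|_{C^3}$ and compactness. For each $\epsilon>0$ we obtain $c>0$ such that, with probability at least $1-\epsilon$ for large $n$,

$$
\mathcal K(\theta)\ge cV|\theta-\theta_0|^2\quad\text{for all }\theta\in\Theta .
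$$

Outside a further event of vanishing probability, the bound on $\|\mathcal M\|_{C^2}$ then gives

$$
\ell(\theta_0+v/\sqrt V)\le|v||\Delta_n|-c|v|^2/2\quad\text{for all admissible }v .
$$

Thus $\sqrt V(\hat\theta-\theta_0)$ is tight, and (12) shows that it equals $I^{-1}\Delta_n+o_P(1)$. The same inequality bounds the tails of the unnormalized posterior density of $v$. By (12) and continuity of the prior, this density differs by $o_P(1)$ in $L^1$ from a fixed positive multiple of $\exp(v\cdot\Delta_n-v^\top Iv/2)$. Normalizing completes the proof. $\square$

### A.6 The minimax rate

**Theorem 3, restated.** Under Assumptions 1 and 2, the minimax rate for $f^\circ$ over $\mathcal D_B^\beta$ is $\varepsilon=\varepsilon_n$.

*Proof.* Note that $V\varepsilon^2\asymp\varepsilon^{-1/\beta}$, uniformly in $f$. Define

$$
\|h\|_*=|h(0)|+\sup_{0<d\le1}d^{-1/4}|h(d)-h(0)| .
$$

If $\|f-g\|_*\le1/(2B)$, then

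$$
\mathrm{KL}(P_f\|P_g)\le CV\|f-g\|_*^2 . \tag{13}
$$

To see this, put $\tilde g=g+f(0)-g(0)\in\mathcal D_{2B}$. By (3), Lemma 2(c) with $\delta=1$ applies to $\phi^{f,i}-\phi^{\tilde g,i}$, and Lemma 2(b) applies to $\phi^{\tilde g,i}-\phi^{g,i}$. In both cases $L\le C\|f-g\|_*$. Now use (4) and the fact that $\sqrt\Phi$ is a seminorm.

**A net.** A bounded ball of $\beta$-smooth functions on $[0,1]$ has log covering number at most $C\epsilon^{-1/\beta}$ at uniform accuracy $\epsilon$ [11]. Subtracting a Taylor polynomial and rescaling gives the bound $C(a\epsilon^{-1/\beta}+\log(1/\epsilon))$ on an interval of length $a\le1$, for $\epsilon\le1/2$.

Discretize $f(0)$ at accuracy $\varepsilon$. On each interval $[2^{-j-1},2^{-j}]$ with $2^{-j}\ge\varepsilon^2$, cover $f-f(0)$ at accuracy $\varepsilon2^{-j/4}$. For $d\le\varepsilon^2$ we already have $|f(d)-f(0)|\le B\varepsilon d^{1/4}$. Summing over $j$, we obtain a $C\varepsilon$-net $\mathcal G\subset\mathcal D_B^\beta$ for $\|\cdot\|_*$ with

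$$
\log|\mathcal G|\le C\varepsilon^{-1/\beta}+C\log^2(1/\varepsilon)\le CV\varepsilon^2 .
$$

**Upper bound.** Let $\hat g$ maximize the likelihood over $\mathcal G$, and put $\hat f=\hat g^\circ$. Write $\Lambda_g=dP_g/dP_f$.

By (4) and successive conditioning, $\mathbb E[\Lambda_g^{1/2}e^{\eta\mathcal H(g)}]\le1$ for a suitable $\eta>0$ depending only on $B$. Cauchy–Schwarz and Lemma 4 give

$$
\mathbb E\big[\Lambda_g^{1/4}1_\Omega\big]\le C\exp\big(-cV\|f^\circ-g^\circ\|_2^2\big).
$$

By (13), some $f'\in\mathcal G$ has $\mathrm{KL}(P_f\|P_{f'})\le CV\varepsilon^2$. Since $\mathbb E(-\log\Lambda_{f'})_+\le\mathrm{KL}(P_f\|P_{f'})+1$, we have $\Lambda_{\hat g}\ge\Lambda_{f'}\ge e^{-MV\varepsilon^2}$ except with probability $C/M$. Markov's inequality and a union bound over $\mathcal G$ now yield

$$
P_f\big(\|\hat f-f^\circ\|_2>M\varepsilon\big)\le\frac CM+\frac CV+C\exp\big((C+M/4-cM^2)V\varepsilon^2\big).
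$$

This proves the upper bound.

**Lower bound.** Let $D=\lceil\varepsilon^{-1/\beta}\rceil$. Choose a nonzero smooth function $\chi$ supported in $(0,1)$ with $\int\chi=0$. For $z\in\{0,1\}^D$, put

$$
f_z(d)=1-\frac d4+aD^{-\beta}\sum_{j=1}^Dz_j\,\chi\big(4D(d-\tfrac14)-j+1\big).
$$

For a small constant $a>0$, these functions lie in $\mathcal D^\beta_B$. They agree outside $[1/4,1/2]$ and have the same integral over $[0,1-\delta]$.

For $D\ge8$, the Varshamov–Gilbert bound [18] supplies at least $2^{D/8}$ vectors $z$ at pairwise Hamming distance at least $D/8$. The corresponding shapes are $ca\varepsilon$-separated in $\|\cdot\|_2$. By (13), the pairwise divergences are at most $Ca^2D$.

Fano's inequality [18] states that any rule choosing among $R$ laws with pairwise divergences at most $\kappa$ has maximal error probability at least $1-(\kappa+\log2)/\log R$. For small $a$ and large $n$, this is at least $1/2$. Rounding an estimator to the nearest of these shapes gives the lower bound. $\square$

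### A.7 The hierarchical model

**Theorem 4, restated.** For DNND with decay functions in $\mathcal D_B$, the divergence is at most $C\|f_1-g_1\|_L^2\log E+C\|f_2-g_2\|_L^2(\log E)^{1+\sigma}$.

*Proof.* Enlarge $B$ so that $\alpha,\tau\ge1/B$. Revealing $H$ and the cluster assignments can only increase the divergence. The law of $H$ is the same in both models.

The expected number of clusters is at most $\sum_{j\le E}\alpha/(\alpha+(j-1)/B)\le C\log E$. By Theorem 1, the assignments contribute at most $C\|f_1-g_1\|_L^2\log E$.

Given the assignments and $H$, the sender and recipient sequences of the clusters are independent instances of (1). By Theorem 1, each contributes at most $C\|f_2-g_2\|_L^2$ times its conditional expected number of distinct vertices.

Given the assignments, the number of draws from $H$ in one such sequence has mean at most $C\log E$. It is independent of $H$ and of the values drawn. A sample of size $j\ge1$ from a Pitman–Yor process with $\sigma\in(0,1)$ has at most $Cj^\sigma$ distinct values on average [15, Chapter 3]. By Jensen's inequality, each sequence has at most $C(\log E)^\sigma$ distinct vertices on average. Summing over the clusters completes the proof. $\square$

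### A.8 Long horizons

**Theorem 5, restated.** For exponential decay and evenly spaced edges, with $H$ diffuse, $1\le\tau\le N$ and $E\ge 2N$, we have $\mathcal I\asymp E\Lambda/N$, where $\Lambda=\tau\log(1+N/\tau)$.

*Proof.* All constants here are absolute. Note that $\Lambda\ge\tau\log2$.

For $i\ge2$, let $\nu_i=\sum_{j<i}f(t_i-t_j)\delta_{x_j}$, whose total mass is $F_i$. Let $\pi_i=\tau/(\tau+F_i)$. Let $\vartheta_i$ be the mean of the ages $(t_i-t_j)/N$ under the weights $f(t_i-t_j)$. Let $\vartheta_i+\zeta_i(x)$ be the same mean restricted to the occurrences of $x$. Define

$$
\Gamma_i=\sum_x\nu_i(x)\zeta_i(x)^2,\qquad U_i=\sum_x\frac{\nu_i(x)}{1+\nu_i(x)} .
$$

Geometric sums give $F_i\asymp\min(i,N)$ and $\vartheta_i\le CF_i/N$. They also give $\vartheta_i\ge c$ for $i\ge i_1:=\max(\lceil N\rceil,3)$.

The score for $\log N$ is $\zeta_i(x)+\pi_i\vartheta_i$ at a seen vertex $x$, and $-(1-\pi_i)\vartheta_i$ at a new one. Therefore

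$$
\mathcal I=\sum_{i=2}^{2E}\Big(\frac{\mathbb E\Gamma_i}{\tau+F_i}+\pi_i(1-\pi_i)\vartheta_i^2\Big). \tag{14}
$$

**Step 1: $\mathbb EU_i\le C\Lambda$.** Let $D_i(k)$ be the expected number of distinct values in $k$ conditionally independent draws from $\nu_i/F_i$. We show by induction on $i$ that

$$
D_i(k)\le\Psi(k):=2\sum_{j=0}^{k-1}\frac\tau{\tau+j} .
$$

This holds for $i=2$. With $a=1/(F_i+1)$ we have

$$
\nu_{i+1}/F_{i+1}=(1-a)\,\nu_i/F_i+a\,\delta_{x_i} .
$$

Let $J\sim\mathrm{Bin}(k,a)$ count the draws that use the second component. If $J=0$, the expected number of distinct values is $D_i(k)$. Otherwise it is

$$
(1-\pi_i)D_i(k-J+1)+\pi_i\big(1+D_i(k-J)\big).
$$

The increments of $\Psi$ up to $k$ are at least $2\tau/(\tau+k-1)$. Hence

$$
D_{i+1}(k)\le\Psi(k)+P(J\ge1)\Big(\pi_i-\frac{2\tau}{\tau+k-1}\big(\mathbb E[J-1\mid J\ge1]+\pi_i\big)\Big).
$$

Given $J\ge1$, the index of the first success has mean at most $(k+1)/2$. Since $\tau\ge1$,

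$$
\mathbb E[J-1\mid J\ge1]\ge\frac{(k-1)a}2\ge\frac{k-1}{2(\tau+F_i)} .
$$

The bracket above is therefore non-positive, which completes the induction. As $x/(1+x)\le1-e^{-x}$, we conclude that $\mathbb EU_i\le D_i(\lceil F_i\rceil)\le C\Lambda$.

**Step 2: $\mathbb EU_i\ge c\Lambda$ for $i\ge i_1$.** Let $d_i(k)=D_i(k+1)-D_i(k)$. This is the probability that a tagged draw differs from $k$ others, and it is non-increasing in $k$.

Keep only two cases: the tagged draw uses the first component, or it is the only draw to use the second. This gives

$$
d_{i+1}(k)\ge(1-a)d_i(k)+a(1-a)^k\big(\pi_i+(1-\pi_i)d_i(k)\big)\ge(1-r_i)d_i(k)+a(1-a)^k\pi_i,
$$

where $r_i=a(ka+\pi_i)$. If $1\le k\le F_i$, then $k/i^2\le r_i\le1$, $(1-a)^k\ge1/e$, and $ka+\pi_i\le2\pi_i(\tau+k)/\tau$. In that case

$$
d_{i+1}(k)\ge(1-r_i)\,d_i(k)+r_i\,\frac\tau{2e(\tau+k)} .
$$

Choose $c_0\le1/2$ such that $F_j\ge c_0\min(j,N)$ for all $j\ge2$. For $1\le k\le c_0N/4$, put $j_0=\lceil k/c_0\rceil$. The last recursion holds at every step from $j_0$ on. Moreover $2j_0\le N$ and $\sum_{j_0\le j<2j_0}r_j\ge c_0/8$. So $d_i(k)\ge c\tau/(\tau+k)$ for $i\ge i_1$.

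Also $d_i(0)=1$. Summing over $k$ gives $D_i(k_1)\ge c\Lambda$, where $k_1=\lfloor c_0N/4\rfloor+1$. Since $k_1\le CF_i$,

$$
D_i(k_1)\le\mathbb E\sum_x\min\big(1,\,k_1\nu_i(x)/F_i\big)\le C\,\mathbb EU_i .
$$

**Step 3: the recursion for $\Gamma_i$.** The quantity $\Gamma_i$ is the between-vertex weighted sum of squares of the ages. Drop the index $i$, and put $\omega=1/(1+\nu(x))$.

Adding $x_i$, with age zero, raises the total sum of squares by $\vartheta^2F/(F+1)$. If $x_i$ is a seen vertex $x$, it raises the within-vertex sum by $(1-\omega)(\vartheta+\zeta(x))^2$. If $x_i$ is new, that sum is unchanged. Since $\sum_x\nu\zeta=0$, the resulting change $\Delta$ in $\Gamma$ satisfies

$$
(\tau+F)\,\mathbb E_{i-1}\Delta=(\tau-1)\frac{\vartheta^2F}{F+1}-\Gamma+\sum_x\nu\,\omega\,(\vartheta+\zeta)^2 . \tag{15}
$$

Advancing time shifts all ages equally and rescales all weights. So $\Gamma_{i+1}$ equals $\Gamma_i+\Delta$ multiplied by $1$ or by $e^{-1/N}$, on alternate steps.

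*Upper bound.* In (15), use

$$
\omega(\vartheta+\zeta)^2\le(1+\epsilon)\zeta^2+(1+1/\epsilon)\,\omega\vartheta^2,\qquad\epsilon=\frac{\tau+F}{4N} .
$$

As $\vartheta\le CF/N$ and $F\le CN$, this gives

$$
\mathbb E_{i-1}\Delta\le\frac{\Gamma}{4N}+\frac{C(\tau+U)}N .
$$

Over two steps, the multiplier of $\Gamma$ is $e^{-1/N}(1+1/(4N))^2\le e^{-1/(2N)}$. Starting from $\Gamma_2=0$ and using Step 1, we get

$$
\mathbb E\Gamma_i\le C\Lambda\min(i,N)/N\le C\Lambda F_i/N .
$$

Also $\pi_i\vartheta_i^2\le C\tau/N$. Every term of (14) is therefore at most $C\Lambda/N$, so $\mathcal I\le CE\Lambda/N$.

*Lower bound.* In (15), use $\tau\ge1$ and $(\vartheta+\zeta)^2\ge\vartheta^2/3-\zeta^2/2$. This gives

$$
\mathbb E_{i-1}(\Gamma+\Delta)\ge\Big(1-\frac{3}{2(\tau+F)}\Big)\Gamma+\frac{\vartheta^2U}{3(\tau+F)} .
$$

For $i\ge i_1$ we have $\tau+F\asymp N$ and $\tau+F\ge1+2/e>3/2$. By Step 2,

$$
\mathbb E\Gamma_{i+1}\ge e^{-C/N}\,\mathbb E\Gamma_i+c\Lambda/N .
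$$

Hence $\mathbb E\Gamma_i\ge c\Lambda\min(1,(i-i_1)/N)$ for $i\ge i_1$. Since $2E-i_1\ge E/2\ge N$, equation (14) gives $\mathcal I\ge cE\Lambda/N$. $\square$
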